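# Can the least number of copies for state discrimination be found and attained efficiently?

Claude

*Autonomous unpublished manuscript*

**The problem** of counting copies arises whenever samples are the scarce resource. The standard example is the hidden subgroup problem, where each coset state costs one oracle call.

In general, let $\rho_1,\dots,\rho_N$ be $N\ge2$ distinct states in dimension $d$, and put $F=\max_{i\ne j}\|\sqrt{\rho_i}\sqrt{\rho_j}\|_1^2$. The optimal worst-case error and the least number of copies are
$$
e_n=\min_{\text{POVM }M}\ \max_i\ \operatorname{Tr}\rho_i^{\otimes n}(1-M_i),\qquad n^*(\epsilon)=\min\{n:e_n\le\epsilon\}.
$$
Harrow and Winter [1] proved, by a nonconstructive argument, that
$$
n^*(\epsilon)\le n_{\rm HW}:=\left\lceil\frac{2\log(N/\epsilon)}{\log(1/F)}\right\rceil ,\tag{1}
$$
where $n_{\rm HW}=1$ if $F=0$. This has the right order for some families. For others it is too large by a factor of order $\log N$, as are its later pairwise refinements. Evaluating $n^*$ from the definition takes a semidefinite program in dimension $d^n$. We show that the factor $\log N$ can be reduced to $1+\gamma$, up to two copies, for every family and in polynomial time.

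An *ensemble* is a tuple $A=(A_i)$ of positive semidefinite operators, not necessarily normalised. Write $\operatorname{opt}(A)=\max_M\sum_i\operatorname{Tr}A_iM_i$ and $\operatorname{err}(A)=\sum_i\operatorname{Tr}A_i-\operatorname{opt}(A)$. We use duality [2] and the minimax theorem over priors $p$, as in [1]:
$$
\operatorname{opt}(A)=\inf\{\operatorname{Tr}\Gamma:\Gamma>0,\ \Gamma\ge A_i\ \forall i\},\qquad e_n=\max_p\operatorname{err}\big((p_i\rho_i^{\otimes n})_i\big).\tag{2}
$$
We also use $\operatorname{err}(A)\le\sum_{i<j}\|\sqrt{A_i}\sqrt{A_j}\|_1$ [3, Theorem 3.1], which gives $e_{n_{\rm HW}}\le\epsilon/2$.

The states are given as rational matrices. Running times omit a polynomial factor in the bit length of the input.

**Upper bound.** Our main result is the following.

**Theorem 1.** *Let $0<\epsilon\le1/3$ and $0<\gamma\le1$. There is a quantum algorithm that takes the matrices $\rho_i$ and, with probability at least $0.99$, outputs an integer $n$ and a circuit measuring $n$ copies, such that the circuit has worst-case error at most $\epsilon$ and*
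$$
n^*(\epsilon)\le n\le\min\big\{(1+\gamma)\,n^*(\epsilon)+2,\ n_{\rm HW}\big\}.
$$
*The running time and circuit size are at most $(N\,d\,n^*(\epsilon))^{O(1)}(\gamma\epsilon)^{-O(\gamma^{-8})}$, with absolute implied constants.*

It follows from two statements. A few extra copies always reduce the optimal error by a definite factor, and a polynomial-size circuit comes within that factor of the optimum.

**Theorem 2.** *For all $n,m\ge1$,*
$$
e_{n+2m}\le e_n-\frac{m\,(1-F^{m/2})}{16\,(n+m)}\,e_n(1-e_n).\tag{3}
$$
*Consequently, for $0<\epsilon\le1/3$ and $0<\gamma\le1$,*
$$
n^*\big((1-\gamma^2/2592)\,\epsilon\big)\le(1+\gamma)\,n^*(\epsilon)+2.\tag{4}
$$

**Theorem 3.** *Given the $\rho_i$, an integer $n$, and $\eta,\zeta\in(0,1/2]$, one can construct a circuit on $n$ copies with worst-case error at most $(1+\eta)e_n+\zeta$. The construction takes deterministic time $(Ndn)^{O(1)}\zeta^{-O(\eta^{-4})}$.*

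*Proof of Theorem 1.* Put $\eta=\gamma^2/11000$ and $\zeta=\eta\epsilon$. For $n=1,2,\dots$, build the circuit of Theorem 3. Estimate its worst-case error to within $\eta\epsilon$ by running it on prepared copies of each $\rho_i$, allowing failure probability $1/(200n^2)$. Stop when the estimate is at most $(1-\eta)\epsilon$.

With probability at least $0.99$ all estimates are accurate, so the final circuit has error at most $\epsilon$. Whenever $e_n\le(1-4\eta)\epsilon$, the circuit has error at most $(1-2\eta)\epsilon$ and the search stops. By (4) and $e_{n_{\rm HW}}\le\epsilon/2$, this happens within the stated range. ∎

**Extra copies.** We first prove Theorem 2. Write $\operatorname{col}(X_i)=\sum_i|i\rangle\otimes X_i$. A contraction $Y=\operatorname{col}(Y_i)$ defines a measurement $(Y_i^\dagger Y_i)$, with any missing probability counted as error.

Take $M_i\ge0$, and put $X=\operatorname{col}(M_i^{1/2}A_i)$ and $s=\sum_i\operatorname{Tr}A_iM_i$. Expanding $\sum_i\|(Y_i-M_i^{1/2})A_i^{1/2}\|_2^2\ge0$ gives
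$$
\sum_i\operatorname{Tr}A_iY_i^\dagger Y_i\ge2\operatorname{Re}\operatorname{Tr}X^\dagger Y-s.\tag{5}
$$
This inequality underlies the iteration of Ježek, Řeháček and Fiurášek [4,5]. If $M$ is a POVM, then $V=\operatorname{col}(M_i^{1/2})$ is an isometry with $\operatorname{Tr}V^\dagger X=s$. Together with (5), optimised over $Y$, this gives
$$
s\le\|X\|_1\le\tfrac12\big(s+\operatorname{opt}(A)\big).\tag{6}
$$

We also need, for $P,Q\ge0$,
$$
\|[P^{1/2},Q^{1/2}]\|_2^2\le4\big(\|PQ\|_1-\operatorname{Tr}PQ\big).\tag{7}
$$
By continuity assume $P,Q>0$. Put $a=\operatorname{Tr}PQ$, $b=\|PQ\|_1\ge a$ and $c=\|P^{1/4}Q^{1/4}\|_4^4$. The Schatten norms of $P^zQ^z$ depend only on $\operatorname{Re}z$. Complex interpolation of Schatten norms [6] on the strip $1/4\le\operatorname{Re}z\le1$ therefore gives
$$
\|P^{1/2}Q^{1/2}\|_2\le\|P^{1/4}Q^{1/4}\|_4^{2/3}\,\|PQ\|_1^{1/3},
$$
that is, $c\ge a^3/b^2$. The left side of (7) equals $2(a-c)\le2a(1-a^2/b^2)\le4(b-a)$.

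The next lemma says that an informative extra system improves any measurement that is far from projective.

**Lemma 4.** *Let $\sigma_i$ be states with $\operatorname{Tr}\sqrt{\sigma_i}\sqrt{\sigma_j}\le1-\alpha$ for $i\ne j$, where $0<\alpha\le1$. For every ensemble $A$ and POVM $M$,*
$$
\operatorname{opt}\big((A_i\otimes\sigma_i)_i\big)\ge\sum_i\operatorname{Tr}A_iM_i+\frac{\alpha}{16}\sum_i\operatorname{Tr}A_iM_i(1-M_i).
$$

*Proof.* Keep $s,X,V$ as above, and put $g=\operatorname{opt}((A_i\otimes\sigma_i)_i)-s$. Write $X=U\Lambda$, with $\Lambda=|X|$ and $U$ an isometry. Set
$$
P=\sum_i|i\rangle\langle i|\otimes1\otimes\sigma_i,\qquad Q=U\Lambda U^\dagger\otimes1 .
$$
Applying (6) to both ensembles,
$$
s\le\operatorname{Tr}\Lambda=\operatorname{Tr}PQ\le\|PQ\|_1=\|\operatorname{col}(M_i^{1/2}A_i\otimes\sigma_i)\|_1\le s+g/2.\tag{8}
$$
The $(i,j)$ block of $[P^{1/2},Q^{1/2}]$ is $(U\Lambda^{1/2}U^\dagger)_{ij}\otimes(\sqrt{\sigma_i}-\sqrt{\sigma_j})$, and $\|\sqrt{\sigma_i}-\sqrt{\sigma_j}\|_2^2\ge2\alpha$ for $i\neq j$. Let $\operatorname{off}$ delete the diagonal blocks. Then (7) and (8) give
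$$
\|\operatorname{off}(U\Lambda^{1/2}U^\dagger)\|_2^2\le g/\alpha .
$$
Also $\|(U-V)\Lambda^{1/2}\|_2^2=2(\operatorname{Tr}\Lambda-s)\le g$. Put $W=\sum_iM_i(1-M_i)$, so that $0\le W\le1$. Since $\operatorname{Tr}\Lambda M_i^2\ge\operatorname{Tr}(\Lambda^{1/2}M_i)^2$,
$$
\sqrt{\operatorname{Tr}\Lambda W}\le\|\operatorname{off}(V\Lambda^{1/2}V^\dagger)\|_2\le\sqrt{g/\alpha}+2\sqrt g .
$$

Now let $\Gamma$ be feasible in (2). From $A_i\Gamma^{-1}A_i\le A_i$ we get $\operatorname{Tr}\Gamma^{-1}\Lambda^2\le s$. Expanding in eigenbases of $\Lambda$ and $\Gamma$, and using $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$,
$$
\|\Lambda^{1/2}-\Gamma^{1/2}\|_2^2\le\operatorname{Tr}\Gamma^{-1}\Lambda^2-2\operatorname{Tr}\Lambda+\operatorname{Tr}\Gamma\le\operatorname{Tr}\Gamma-s .
$$
Therefore
$$
\Big(\sum_i\operatorname{Tr}A_iM_i(1-M_i)\Big)^{1/2}\le\|W^{1/2}\Gamma^{1/2}\|_2\le\sqrt{g/\alpha}+2\sqrt g+\sqrt{\operatorname{Tr}\Gamma-s}.
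$$
Let $\operatorname{Tr}\Gamma$ decrease to $\operatorname{opt}(A)\le s+g$. In the limit the right side is at most $4\sqrt{g/\alpha}$. ∎

*Proof of Theorem 2.* Let $M$ attain $e_n$, with error $\epsilon_i\le e_n$ on $\rho_i^{\otimes n}$. We may take it invariant under permutations of the copies. Let $\bar M$ apply $M$ to a uniformly random $n$-subset of $n+m$ copies. It has the same errors. Hoeffding's variance argument [7] shows that it is far from projective, as follows.

Fix $i$, and split the operators on one copy as $\mathbb C1\oplus\{X:\operatorname{Tr}\rho_iX=0\}$. This gives $M_i=\sum_{I\subseteq[n]}h_I$, where $h_I$ is centred on each copy in $I$ and acts trivially elsewhere. Distinct terms are orthogonal for the form $\operatorname{Tr}\rho_i^{\otimes n}X^\dagger Y$. By symmetry, the terms with $|I|=j$ are placements of one symmetric operator, of squared norm $v_j$.

In $\bar M_i$, each placement has coefficient $q_j=\binom nj/\binom{n+m}j$, which is at most $n/(n+m)$ for $j\ge1$. The variances in the product states thus satisfy
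$$
\operatorname{Var}\bar M_i=\sum_{j\ge1}q_j\binom njv_j\le\frac n{n+m}\operatorname{Var}M_i\le\frac n{n+m}\epsilon_i(1-\epsilon_i).
$$
Hence $\operatorname{Tr}\rho_i^{\otimes(n+m)}\bar M_i(1-\bar M_i)\ge\frac m{n+m}\epsilon_i(1-\epsilon_i)$.

Let $p$ attain the maximum in (2) for $n+2m$ copies. Apply Lemma 4 to $\bar M$, with $A_i=p_i\rho_i^{\otimes(n+m)}$, $\sigma_i=\rho_i^{\otimes m}$ and $\alpha=1-F^{m/2}$. With $c=\alpha m/(16(n+m))$ we obtain
$$
e_{n+2m}\le\sum_ip_i\big(\epsilon_i-c\,\epsilon_i(1-\epsilon_i)\big).
$$
The function $x-cx(1-x)$ is increasing on $[0,1]$, so (3) follows.

For (4), take $n=n^*(\epsilon)$ and $m=\lceil\gamma n/2\rceil$. Monotonicity of fidelity under the measurements $(M_i,1-M_i)$ gives
$$
F^{n^*(\epsilon)}\le4\epsilon(1-\epsilon)\le8/9.\tag{9}
$$
Thus $\alpha\ge1-(8/9)^{\gamma/4}\ge\gamma/36$, while $m/(n+m)\ge\gamma/3$. It follows that $e_{n+2m}\le\epsilon-c\,\epsilon(1-\epsilon)\le(1-\gamma^2/2592)\epsilon$. ∎

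**The measurement.** We turn to Theorem 3. The obstacle is that the average $n$-copy state has exponentially small eigenvalues of widely different sizes. We first measure their order of magnitude, and then optimise the measurement within that scale.

A circuit *encodes* $X$ if $X$ is the block of its unitary selected by setting designated input and output ancillas to $|0\rangle$. We use these facts from [8].

- Adjoints, products and signed convex combinations of encoded operators can be encoded with one controlled use of each circuit or its inverse.
- Let $v$ be a real polynomial with $|v|\le1$ on $[-1,1]$. Then $O(\deg v)$ uses of an encoding of a Hermitian $X$ encode $v(X)/2$.
- If $v$ is also odd, $O(\deg v)$ uses apply $v$ to the singular values of any encoded $X$.

In each case the output block depends only on the input blocks. Gate parameters can be computed in polynomial time to inverse-polynomial accuracy. Rounding errors only add, so we treat the parameters as exact.

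By Jackson's theorem, an $\ell$-Lipschitz function on $[-1,1]$ is uniformly within $\xi$ of a polynomial of degree $O(\ell/\xi)$, with the same parity and the same bounds on its values. In particular we can *amplify*: from $O(a/\xi)$ uses of an encoding of $X/a$, we encode $X\max(1,|X|)^{-1}$ to within $\xi$.

*Measuring the scale.* Let $S=\sum_iA_i$ have trace one and satisfy $S\ge e^{-L}$. Fix $w\ge2$ and put $J=\lceil L/w\rceil+1$. For $0\le k<J$ define
$$
\phi_k(\lambda)=\cos\Big(\frac\pi2\Big(k+\frac{\ln\lambda}w\Big)\Big)\quad\text{if }\Big|k+\frac{\ln\lambda}w\Big|\le1,
$$
and $\phi_k(\lambda)=0$ otherwise. Then $\sum_k\phi_k(S)^2=1$, so the $\phi_k(S)$ are Kraus operators of a measurement.

**Lemma 5.** $\displaystyle\sum_k\operatorname{err}\big((\phi_k(S)A_i\phi_k(S))_i\big)\le(1+2\pi^2/w^2)\operatorname{err}(A)$.

*Proof.* Let $M$ be optimal, $E=\operatorname{err}(A)$, and $R_i=S^{-1/2}A_iS^{-1/2}$. Work in an eigenbasis of $S$, with eigenvalues $\lambda_a$. Put $\langle X,Y\rangle=\sum_i\operatorname{Tr}S^{1/2}X_iS^{1/2}Y_i$. Every POVM $X$ satisfies
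$$
D(X):=\sum_{i,a,b}(\sqrt{\lambda_a}-\sqrt{\lambda_b})^2|X_{i,ab}|^2=2\sum_i\operatorname{Tr}SX_i^2-2\langle X,X\rangle\le2-2\langle X,X\rangle .
$$
In particular $\langle X,X\rangle\le1$. As in Barnum and Knill [9], $(1-E)^2=\langle R,M\rangle^2\le\langle R,R\rangle\langle M,M\rangle$. Both factors are therefore at least $1-2E$, and $D(R),D(M)\le4E$.

Let $c_{ab}=\sum_k\phi_k(\lambda_a)\phi_k(\lambda_b)$. On $[e^{-L},1]$ the unit vector $(\phi_k(\lambda))_k$ moves at speed $\pi/(2w)$ in the variable $\ln\lambda$. Hence $0\le1-c_{ab}\le\frac{\pi^2}{8w^2}\ln^2(\lambda_a/\lambda_b)$. Moreover $\sqrt{xy}\,\ln^2(x/y)\le4(\sqrt x-\sqrt y)^2$, because $|\sinh u|\ge|u|$. Measuring the scale before applying $M$ thus increases the error by
$$
\sum_{i,a,b}(1-c_{ab})\sqrt{\lambda_a\lambda_b}\,R_{i,ab}M_{i,ba}\le\frac{\pi^2}{2w^2}\sqrt{D(R)D(M)}\le\frac{2\pi^2}{w^2}E.\qquad∎
$$

*Removing large eigenvalues.* Approximating $\phi_k(S)$ by a polynomial in $S$ could need exponential degree. We instead truncate each $A_i$ separately. This works because large eigenvalues occupy few dimensions, a principle also used in [10,11].

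Write $\|X\|_S=\|XS^{1/2}\|_2$. For contractions $X,Y$, Cauchy–Schwarz gives
$$
\sum_i\|XA_iX^\dagger-YA_iY^\dagger\|_1\le2\|X-Y\|_S.\tag{10}
$$

**Lemma 6.** *Let $t>0$, $K\ge1$, $A_i'=\min(A_i,Kt)$ and $S'=\sum_iA_i'$. Suppose $\phi:[0,\infty)\to[0,1]$ is $(\ell/t)$-Lipschitz and vanishes on $[t,\infty)$. Then*
$$
\|\phi(S)-\phi(S')\|_S\le\frac{6\ell}{\sqrt K},\qquad\sum_i\|\phi(S)A_i\phi(S)-\phi(S')A_i'\phi(S')\|_1\le\frac{12\ell}{\sqrt K}+\frac2K .
$$

*Proof.* Put $\Omega=t(S'+t)^{-1}$ and $\Delta=\Omega-t(S+t)^{-1}$, so that $0\le\Delta\le\Omega\le1$. The $A_i$ together have at most $1/(Kt)$ eigenvalues above $Kt$. The resolvent identity therefore gives $\operatorname{rank}\Delta\le1/(Kt)$. As $S'^{1/2}\Delta S'^{1/2}\le t$, we get $\operatorname{Tr}S'\Delta\le1/K$. Since $S'\ge A_i'$,
$$
\operatorname{Tr}(S-S')\Omega\le\sum_i\operatorname{Tr}\big[(A_i-Kt)_+\,t(A_i'+t)^{-1}\big]\le1/K.\tag{11}
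$$
Hence $\|\Delta\|_S^2\le\operatorname{Tr}S\Delta\le2/K$.

The hypotheses on $\phi$ imply $|\phi(x)-\phi(y)|\le4\ell\,\big|\frac t{x+t}-\frac t{y+t}\big|$. In eigenbases $|a\rangle$ of $S$ and $|b\rangle$ of $S'$,
$$
\|\phi(S)-\phi(S')\|_S^2=\sum_{a,b}\lambda_a|\phi(\lambda_a)-\phi(\lambda_b')|^2|\langle a|b\rangle|^2\le16\ell^2\|\Delta\|_S^2\le32\ell^2/K .
$$
For the second claim, first replace $\phi(S)$ by $\phi(S')$ using (10). The remaining differences are positive, with total trace $\operatorname{Tr}(S-S')\phi(S')^2$. This is at most $2/K$, by (11) and $\phi(S')^2\le2\Omega$. ∎

*Optimising within one scale.* We use the Frank–Wolfe method [12]. Each iteration multiplies the circuit size, so the number of iterations must not depend on $N$ or the dimension.

**Lemma 7.** *Let $\tau,\delta\in(0,1/2]$. Let $B$ be an ensemble whose sum is at most $1$ and has rank $r$. With $\delta^{-O(\tau^{-7/2})}$ uses of encodings of $\operatorname{col}(B_i)$ and $\bigoplus_iB_i$, one can encode a contraction $\operatorname{col}(Y_i)$ such that*
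$$
\sum_i\operatorname{Tr}B_i(1-Y_i^\dagger Y_i)\le(1+4\tau)\operatorname{err}(B)+O(\delta r).
$$

*Proof.* All operators constructed below preserve the support of $\sum_iB_i$, and we take traces there. Put $E=\operatorname{err}(B)$. For tuples with $0\le Z_i\le1$ define
$$
z(Z)=\sum_i\operatorname{Tr}B_iZ_i,\qquad\Lambda(Z)=\Big(\delta^2+\sum_iB_i(1-Z_i)B_i\Big)^{1/2},
$$
$$
f(Z)=2\sum_i\operatorname{Tr}B_i-z(Z)-2\operatorname{Tr}\Lambda(Z)+2\delta r .
$$
The function $f$ is convex. By (5) with $M_i=1-Z_i$, the contraction
$$
Y(Z)=\operatorname{col}\big((1-Z_i)^{1/2}B_i\big)\,\Lambda(Z)^{-1}
$$
has error at most $f(Z)$. In particular $f\ge0$.

For an optimal POVM $M$, (6) gives $\operatorname{Tr}\Lambda(0)\ge\operatorname{Tr}\Lambda(1-M)\ge\operatorname{opt}(B)$. Thus $f(0)\le2E+2\delta r$ and $f(1-M)\le E+2\delta r$. Call $Z$ *admissible* if $0\le Z_i\le1-\tau$ for all $i$. By convexity, the admissible tuple $Z^\circ=(1-\tau)(1-M)$ satisfies
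$$
f(Z^\circ)\le(1+\tau)E+2\delta r,\qquad z(Z^\circ)\le E.\tag{12}
$$

We next bound the derivatives at an admissible $Z$. The first derivative is $f'[X]=\sum_i\operatorname{Tr}X_i(B_i\Lambda^{-1}B_i-B_i)$. Put $C=\Lambda^{-1}(\sum_iB_iX_iB_i)\Lambda^{-1}$. In an eigenbasis of $\Lambda$, with eigenvalues $l_a$,
$$
f''[X,X]=\sum_{a,b}\frac{l_al_b}{l_a+l_b}|C_{ab}|^2\le\tfrac12\operatorname{Tr}\Lambda C^2 .
$$
Admissibility gives $\Lambda^2\ge\tau\sum_iB_i^2$. Hence $\Lambda\ge\sqrt\tau B_i$ and $B_i\Lambda^{-1}B_i\le\tau^{-1/2}B_i$. If $0\le X_i\le1$, it also gives $0\le C\le1/\tau$, so
$$
f''[X,X]\le\frac1{2\tau}\sum_i\operatorname{Tr}X_iB_i\Lambda^{-1}B_i\le\tfrac12\tau^{-3/2}z(X).\tag{13}
$$

To choose a direction, let $\Theta$ be a polynomial in $\Lambda^2$ with $0\le\Theta\le1/\delta$ and $\|\Theta-\Lambda^{-1}\|\le\delta$. Put $H_i=B_i\Theta B_i-(1-\tau)B_i$. Then $\sum_i\|H_i\|_1\le2r/\delta$. The number of positive eigenvalues of $H_i$ is at most the number of eigenvalues of $B_i^{1/2}\Theta B_i^{1/2}$ above $1/2$. Summed over $i$, this is at most $2r/\delta$.

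Consider the ramp that equals $1$ for $x\le0$, equals $0$ for $x\ge\delta^2$, and is linear in between. Let $v$ be a polynomial with values in $[0,1]$ that approximates it to within $\delta^2$, on the interval of length $O(1/\delta)$ used to encode $\bigoplus_iH_i$. Set $P_i=(1-\tau)v(H_i)$.

The two bounds above show that $P$ minimises $\sum_i\operatorname{Tr}H_iP_i$ over admissible tuples to within $4\delta r$. Replacing $\Theta$ by $\Lambda^{-1}$ changes the $H_i$ by at most $\delta r$ in total trace norm. Therefore
$$
f'[P]+\tau z(P)\le f'[Z^\circ]+\tau z(Z^\circ)+5\delta r.\tag{14}
$$

Update $Z$ to $Z^+=Z+\theta(P-Z)$, where $\theta=\tau^{5/2}$. Along this segment $f''[P-Z,P-Z]\le2f''[P,P]+2f''[Z,Z]$. Taylor's theorem and (13) give
$$
f(Z^+)\le f(Z)+\theta f'[P-Z]+\tfrac{\theta\tau}2\big(z(P)+z(Z)\big).
$$
Combining this with (14), convexity and (12),
$$
f(Z^+)+\tfrac\tau2z(Z^+)\le f(Z)+\tfrac\tau2z(Z)+\theta\big((1+2\tau)E+7\delta r-f(Z)\big).
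$$
Start at $Z=0$ and sum over $T=\lceil\tau^{-7/2}\rceil$ steps. The mean $\bar Z$ of the first $T$ iterates satisfies
$$
f(\bar Z)\le(1+2\tau)E+7\delta r+\frac{f(0)}{\theta T}\le(1+4\tau)E+8\delta r .
$$

Both polynomials have degree $\delta^{-O(1)}$. Also $\Lambda^2=\delta^2+\operatorname{col}(B_i)^\dagger\big(\bigoplus_i(1-Z_i)\big)\operatorname{col}(B_i)$. Thus $\bigoplus_iZ_i^+/2$ is encoded exactly by $\delta^{-O(1)}$ uses of the inputs and of $\bigoplus_iZ_i/2$. After $T$ steps the cost is $\delta^{-O(T)}$. Finally, polynomial approximation and amplification encode $Y(\bar Z)$ to within $O(\delta)$, at a further factor $\delta^{-O(1)}$. This changes the error by $O(\delta r)$. ∎

*Proof of Theorem 3.* Embed each copy in qubits and diagonalise numerically. This replaces $\rho_i$, to within $\zeta/n$ in trace norm, by a state $U_iD_iU_i^\dagger$. Here $U_i$ is a polynomial-size circuit, and $D_i$ is diagonal with rational entries of size $\Omega(\zeta/(nd))$. All outcome probabilities, and $e_n$, change by at most $\zeta$. We work with these states from now on.

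First fix a prior $p$ and let $A_i=p_i\rho_i^{\otimes n}$. We may take $L=O(n\log(nd/\zeta))$. Choose
$$
w=\lceil8/\sqrt\eta\,\rceil,\quad\kappa=e^{2w},\quad t_k=e^{w(1-k)},\quad K=(6\kappa J/\zeta)^2,\quad\tau=\eta/12,\quad\delta=\zeta/\kappa .
$$
The function $\phi_k$ is $(\kappa/t_k)$-Lipschitz and vanishes outside $(t_k/\kappa,t_k)$. Define
$$
S_k=\sum_i\min(A_i,Kt_k),\qquad B_i^{(k)}=t_k^{-1}\phi_k(S_k)\min(A_i,Kt_k)\,\phi_k(S_k).
$$
Then $\sum_iB_i^{(k)}\le1$. Since $S_k\le S$, the rank $r_k$ of this sum is at most the number of eigenvalues of $S$ above $t_k/\kappa$. Summing a geometric series for each eigenvalue gives
$$
\sum_kt_kr_k\le2\kappa.\tag{15}
$$

We encode $\bigoplus_i\min(A_i,Kt_k)/(Kt_k)$ directly. Controlled on $i$, change to the product eigenbasis, compute the eigenvalue, rotate an ancilla, and undo the computation and the basis change. Sandwiching the index register between uniform superpositions encodes $S_k/(NKt_k)$. Polynomial approximation and amplification now encode $\phi_k(S_k)/2$, $\bigoplus_iB_i^{(k)}$ and $\operatorname{col}(B_i^{(k)})$ to any accuracy $\xi$. The cost is polynomial in $N,d,n,K,1/\xi$ and the bit length of $p$.

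Next we implement the isometry $\Phi=\operatorname{col}_k(\phi_k(S))$. Take Hermitian contractions $G_k$ within $\zeta/J$ of $\phi_k(S_k)$, with $G_k/2$ encoded as above. Put $\Phi'=\operatorname{col}_k(G_k)$ and $Q=\Phi'^\dagger\Phi'$. Lemma 6, applied to $\phi_k$ and $\phi_k^2$, gives
$$
\|\Phi'-\Phi\|_S\le2\zeta,\qquad\|Q-1\|_S\le4\zeta .
$$
Since $(\sqrt x-1)_+^2\le(x-1)^2$, we also have $\|\Phi'-\Phi'\max(1,Q)^{-1/2}\|_S\le4\zeta$. Amplifying $\Phi'/(2\sqrt J)$ therefore encodes a contraction $\Psi$ with $\|\Psi-\Phi\|_S=O(\zeta)$.

The measurement applies $\Psi$, reads $k$, and runs the circuit of Lemma 7 for $B^{(k)}$. It answers arbitrarily if a designated ancilla is found nonzero.

Lemma 7 assumes exact inputs. Suppose its circuit uses them $q$ times. Its output block depends only on the input blocks, so we may evaluate it on the dilations
$$
\begin{pmatrix}X&(1-XX^\dagger)^{1/2}\\(1-X^\dagger X)^{1/2}&-X^\dagger\end{pmatrix}.
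$$
These move by $O(\sqrt\xi)$ when $X$ moves by $\xi$. Input accuracy $\xi=(\zeta/q)^2$ thus changes the output block by only $O(\zeta)$.

By (10) and Lemma 6, the ensembles left by $\Psi$ differ from the $t_kB^{(k)}$ by $O(\zeta)$ in total trace norm. The same holds for the ensembles left by $\Phi$. Both $\operatorname{err}$ and the error of a fixed measurement are $1$-Lipschitz in this norm. Lemma 7, (15) and Lemma 5 now bound the average error by
$$
\sum_kt_k\big[(1+4\tau)\operatorname{err}(B^{(k)})+O(\delta r_k)\big]+O(\zeta)\le(1+\eta/3)^2\operatorname{err}(A)+O(\zeta)\le(1+\eta)e_n+O(\zeta).
$$
Since $q=(\kappa/\zeta)^{O(\eta^{-7/2})}=\zeta^{-O(\eta^{-4})}$, the circuit has the required size.

It remains to remove the prior, for which we use multiplicative weights [13]. Start with weights $u_i=1$ and run $R=\lceil\zeta^{-2}\ln N\rceil$ rounds. In round $j$, build the circuit for the prior $p^{(j)}\propto u$. Estimate its error on each $\rho_i^{\otimes n}$ by $\ell_i^{(j)}\in[0,1]$, using prepared states. Then multiply $u_i$ by $1+\zeta\ell_i^{(j)}$. Polynomially many trials make all estimates accurate to $\zeta$, except with probability $\zeta$.

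Comparing one final weight with the total gives, for every $i$,
$$
(1-\zeta)\,\zeta\sum_j\ell_i^{(j)}\le\ln N+\zeta\sum_jp^{(j)}\cdot\ell^{(j)} .
$$
The circuit of a uniformly random round therefore has error at most $(1+\eta)e_n+O(\zeta)$ on every state. Only this last step touches the unknown copies. Compile the whole procedure, including its trials and classical control, into one circuit, and rescale $\zeta$ by a constant. ∎

**Lower bound.** The integer $n$ returned in Theorem 1 also bounds every competing measurement, efficient or not. Worst-case error $\epsilon$ requires at least
$$
(n-2)/(1+\gamma)
$$
copies. In comparison, the lower bound quoted in [1] from Hayashi, Kawachi and Kobayashi [14] is $\log(N(1-\epsilon))/\log(\lambda d)$, where $\lambda=\max_i\|\rho_i\|$.

That bound and (1) can both be loose on one family. Take $\rho_i=(1-x)|0\rangle\langle0|+x|i\rangle\langle i|$ in dimension $N+1$, with $0<x\le1/2$. Then $e_n=(1-x)^n(1-1/N)$, so $n^*(\epsilon)=\Theta(1/x)$ for fixed $\epsilon\le1/3$. The bound of [14] is at most $2$, whereas $n_{\rm HW}=\Theta(x^{-1}\log N)$.

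The additive $2$ in (4) cannot be lowered. The states $\operatorname{diag}(1-\epsilon,\epsilon)$ and $\operatorname{diag}(\epsilon,1-\epsilon)$ have $e_1=e_2=\epsilon$, so any reduction of the error raises $n^*$ from $1$ to at least $3$.

**Applications and discussion.** For any list of subgroups of a finite group $G$, Theorem 1 finds the number of coset states needed, up to a factor $1+\gamma$ and two copies, and supplies a measurement using that many. Its cost is polynomial in $|G|$ rather than $\log|G|$, so it is not a time-efficient hidden subgroup algorithm.

The bound (1) has been refined several times. Montanaro [15] showed that the pretty good measurement itself achieves the same order in the worst case. Cheng et al. [16] bounded the sample complexity from both sides, with a gap of order $\log N$. Following Audenaert and Mosonyi [3] and Li [10], Cheng and Liu [11] obtained a dimension-free reduction to binary errors. Lee and Lami [17] then proved the sharp form $\operatorname{err}(A)\le4\sum_{i<j}\operatorname{err}(A_i,A_j)$. In our example with the uniform prior, this sum is $(N-1)(1-x)^n/2$, so even the sharp form asks for a factor of order $\log N$ too many copies.

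The closest work beyond pairwise bounds is by Zhou and Leditzky [18]. They characterise $n^*(\epsilon)$, up to constants depending on $\epsilon$, by a multi-copy contraction coefficient. They also show by majority voting that a constant change in the error changes $n^*$ by at most a constant factor. Theorem 2 makes that factor tend to $1$, up to two copies, uniformly in the states, their number and their dimension.

Earlier general algorithms for the pretty good measurement [19] and for the discrimination program [20] have costs polynomial in an inverse eigenvalue or in the dimension. On $n$ copies these are in general exponential in $n$. West et al. [21] give efficient pretty good measurements for certain group orbits. To our knowledge, no earlier polynomial-time method either estimated or attained $n^*(\epsilon)$ within a factor $o(\log N)$ for all families of mixed states.

Theorem 1 determines $n^*$ by a quantum algorithm and gives no closed formula. Its dependence on $\gamma$ is far from practical, and its cost is polynomial in $1/\epsilon$ rather than $\log(1/\epsilon)$. For very small errors, however, (1) is already of the right order: (9) gives $n_{\rm HW}\le4n^*(\epsilon)$ whenever $\epsilon\le1/(16N)$.
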